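# The Exact Approximation Threshold for Pricing in AutoML Marketplaces with Costly Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AutoML marketplace of Han et al., a platform posts a price for each model quality, and a buyer pays by the period to watch a Markovian search before choosing a model. We determine how well such a market can be priced in polynomial time. Fix the number $n$ of buyer types and a bound $\kappa\in(0,1)$ on the share of value that efficient search spends on computation. Let $\lambda>1$ solve $\lambda e^{1-\lambda}=1-\kappa$. Unless P = NP, the approximation threshold for the revenue-optimal price curve is exactly $n\lambda$. Every larger ratio is achieved by charging a fixed fraction of one type's values. Every smaller ratio is NP-hard, even with a constant horizon and buyers who care only whether a model clears a common quality bar. In particular, without a bound on the cost share, no constant ratio is achievable even for one buyer with known values. When discovery is free, the threshold lies between $n/4$ and $n$ for unrestricted valuations, and is at least $5/4$ for two types with monotone valuations.

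## 1 Introduction

A customer of an AutoML service wants a good model, but is usually billed for the computation spent looking for one. Han et al. [1] propose to sell the model instead. Their platform searches over datasets and models, reports the quality of each model it trains, and passes on the computation at cost. The buyer stops when she likes and may purchase any model found so far. Revenue comes from a *price curve*, posted in advance, that assigns a price to each quality.

Running this market requires finding a good curve. Han et al. solve the buyer's problem by dynamic programming. For the platform's problem they give a mixed integer linear program (MILP), under the assumption that the discovery cost is negligible, and it outperforms simple pricing rules in their experiments. There are reasons to hope for an efficient algorithm that also handles costs: the buyer's response is easy to compute, and ordinary unit-demand pricing is easy when there are few buyer types. This leads to our question: by how much can a polynomial-time algorithm improve on a simple pricing rule?

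We show that, with costly discovery, its worst-case guarantee is no better. Suppose there are $n$ types, and that welfare-maximizing search spends at most a fraction $\kappa\in(0,1)$ of the value it creates. Define $\lambda(\kappa)$ as the unique $\lambda>1$ with

$$\lambda e^{1-\lambda}=1-\kappa. \tag{1}$$

For fixed $n$ and $\kappa$, discounting one type's values achieves every approximation ratio above $n\lambda(\kappa)$. Our main result is that every ratio below $n\lambda(\kappa)$ is NP-hard. This holds even on markets where some curve collects almost all of the welfare. As in [1], transitions may depend on time and price curves need not be monotone.

Assuming P ≠ NP, we draw four conclusions.

i) *Hardness needs no private information.* For one known buyer the threshold is $\lambda(\kappa)$, which is unbounded as $\kappa\to1$.

ii) *Small costs have a large effect.* We have $\lambda(\kappa)=1+\sqrt{2\kappa}+O(\kappa)$. A cost share of 1% can put about 13% of the optimal revenue from a known buyer out of reach.

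iii) *Each type counts in full.* For every $\kappa>0$ the threshold exceeds $n$. This holds for one-dimensional valuations for which a single price would be optimal if discovery were free.

iv) *Free discovery is still hard.* At zero cost, which is the problem the MILP models, the threshold is between $n/4$ and $n$ for unrestricted valuations. It is at least $5/4$ for two types with monotone valuations.

All our lower bounds come from one construction, which we call a *ladder*. It turns a formula into a sequence of search processes over a common set of models. If the formula is satisfiable, one curve can make the cheapest model found follow any prescribed increasing sequence of prices, with high probability. If it is not, no curve can make that price increase along the sequence, except with small probability.

## 2 Related Work

**Pricing and contracts.** Unit-demand item pricing is hard to approximate [2, 3, 4], but those reductions need a growing number of types. With fixed $n$ and all items available, one can enumerate what each type buys and solve a linear program.

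The closest results in spirit concern contracts, where linear contracts play the role of our proportional discounts [5]. Dütting, Roughgarden and Talgam-Cohen [6] rule out constant approximations for succinctly described outcome spaces, using a gap between full and partial extraction of welfare. Castiglioni, Marchesi and Gatti [7] show that linear contracts are essentially the best tractable contracts in Bayesian settings. Ezra, Feldman and Schlesinger [8] rule out constant approximations for correlated sequential actions, where even linear contracts are hard to optimize. In our setting the process is explicit, best responses are easy, the number of types is fixed, and the threshold is determined exactly.

**Search and data markets.** The observation that small search costs can change prices sharply goes back to Diamond [9]. Chawla et al. [10] price the inspections in Pandora's box and obtain an approximation scheme. Here the inspection fee is fixed and the discovered goods are priced. Chaudhury et al. [11] prove hardness results for selling datasets to budget-constrained buyers. We know of no earlier hardness result for the market of [1].

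**Techniques.** Our upper bound adapts the standard upper-envelope analysis of linear contracts [5]. The truncated equal-revenue distribution behind (1) is familiar from monopoly pricing [12]. The first step of our reduction is a variant of the known connection between Label Cover and Red-Blue Set Cover [13]. The new steps are the ladder and the markets built from it.

## 3 The Market Model

**Discovery process.** We use the model of [1]. There is a finite set $Q$ of performance metrics and a horizon $T$. The metrics $q_1,\dots,q_T$ form a Markov chain whose transitions may depend on time. The initial distribution and transition matrices are public and are listed in the input. All input numbers are rational.

**Buyers.** A buyer has type $\theta\in[n]$ with probability $\mu_\theta$, and values metric $q$ at $v^\theta(q)\ge0$. The platform posts a curve $x\in\mathbb R_+^Q$. A deterministic *policy* chooses a stopping time $\tau\in[T]$ and then buys one of $q_1,\dots,q_\tau$, or nothing.

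Each period costs the buyer $c\ge0$. The first period's fee is unavoidable and affects no decision, so we leave it out of all accounts. Her utility is thus $v^\theta(q)-x(q)-c(\tau-1)$, where buying nothing has value and price zero. She maximizes expected utility and breaks ties in favor of the platform.

**Revenue.** Fees only reimburse computation. The revenue $\mathrm{Rev}(x)$ is the expected price paid for a model, and $\mathrm{OPT}=\sup_x\mathrm{Rev}(x)$. An algorithm has *ratio* $\rho$ if its curve always earns at least $\mathrm{OPT}/\rho$.

The revenue of a given curve is computable in polynomial time. As in [1, Proposition 4.1], use backward induction over the period, the current metric and the best metric seen, comparing pairs (utility, payment) lexicographically.

**Cost share.** For a policy $\pi$, let $G_\theta(\pi)$ be the expected value to type $\theta$ of the model taken, and let $C(\pi)=c\,\mathbb E[\tau-1]$. Put

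$$W_\theta=\max_\pi\big(G_\theta(\pi)-C(\pi)\big),\qquad W=\sum_\theta\mu_\theta W_\theta .$$

A maximizing policy is *efficient*. A buyer can secure utility zero by leaving at once, so $\mathrm{OPT}\le W$.

**Definition 3.1.** A market has *cost share at most $\kappa$* if there are efficient policies $\pi_\theta$ with

$$\sum_\theta\mu_\theta C(\pi_\theta)\le\kappa\sum_\theta\mu_\theta G_\theta(\pi_\theta).$$

This bounds the cost of the searches worth carrying out. The market may also contain searches that some type would abandon as too expensive.

**Obstacles to a tight lower bound.** There are three. (1) With $n$ fixed, the constraints of a hard instance cannot be represented by separate types. (2) The chain's only memory, apart from time, is the current metric, and the platform can condition prices on anything stored there. (3) All types face the same chain, so we cannot simply show different models to different types. The next section deals with each.

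## 4 Finding the Approximation Threshold

**Discounting one type's values.** Call a curve *proportional* if it equals $\alpha v^\theta$ for some type $\theta$ and some $\alpha\in[0,1]$.

**Proposition 4.1.** *Fix $n\ge1$, $\kappa\in(0,1)$ and $\epsilon>0$. For markets with $n$ types and cost share at most $\kappa$, one can find in polynomial time a proportional curve with revenue at least $W/(n\lambda(\kappa)+\epsilon)$.*

The algorithm tries a geometric grid of discounts for each type. The proof is in Appendix B.1. For reference, $\lambda(0.01)\approx1.15$, $\lambda(0.1)\approx1.53$ and $\lambda(0.5)\approx2.68$.

**A matching lower bound.** A market has *threshold valuations* if there are a set $\Omega\subseteq Q$ and numbers $V_1,\dots,V_n$ with $v^i(q)=V_i\cdot\mathbf 1[q\in\Omega]$. One should think of $\Omega$ as the metrics above a common quality bar. If $c=0$, a buyer considers only the cheapest member of $\Omega$ on the trajectory, so posting the monopoly price on all of $\Omega$ is optimal.

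**Theorem 4.2.** *Fix $n\ge1$, $\kappa\in(0,1)$ and $\epsilon>0$. There is a constant $T$ such that, for markets with $n$ types, threshold valuations, horizon $T$ and cost share at most $\kappa$, it is NP-hard to distinguish between*

$$\mathrm{OPT}\ge(1-\epsilon)W\qquad\text{and}\qquad \mathrm{OPT}\le\Big(\frac1{n\lambda(\kappa)}+\epsilon\Big)W .$$

*Consequently, unless P = NP, no polynomial-time algorithm has a ratio smaller than $n\lambda(\kappa)$ on markets with $n$ types and cost share at most $\kappa$.*

The consequence follows by taking $\epsilon$ small and evaluating the revenue of the algorithm's curve. The theorem also holds for linear valuations $v^i(q)=V_iq$ over distinct metrics $q\in[0,1]$ (Appendix B.3).

The main tool is the following lemma, proved in Appendix A.

**Lemma 4.3 (Ladder).** *Fix an integer $m\ge1$ and a rational $\eta\in(0,1/2]$. There are a constant $\ell$ and a polynomial-time map from a 3-CNF formula $\varphi$ to a set $\Omega$ and time-dependent Markov chains $\mathcal M_0,\dots,\mathcal M_m$ on $\Omega$, each lasting $\ell$ periods. The sets $S_k$ of states visited by $\mathcal M_k$ satisfy the following.*

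*(i) If $\varphi$ is satisfiable, there is a function $\mathrm{rank}:\Omega\to\{0,\dots,m\}$ such that, for every $k$, the smallest rank in $S_k$ is always at most $k$, and equals $k$ with probability at least $1-\eta$.*

*(ii) If $\varphi$ is unsatisfiable, then for every $X\subseteq\Omega$ and all $k<k'$,*

$$\Pr[S_k\cap X\ne\emptyset]\ge\eta\quad\Longrightarrow\quad\Pr[S_{k'}\cap X\neq\emptyset]\ge1-\eta .$$

The formula is encoded in the chains, which use no memory beyond the current state and the time. This removes the first two obstacles.

For the third, we put a wait before each chain. The first metric announces a *scenario*, which tells the buyer which chain will run and how long she must wait for it. Low types leave when the wait is long, so the types sort themselves among scenarios. Each scenario then has its own ideal price, namely the intended type's value minus the cost of waiting.

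We arrange the scenarios along the ladder in increasing order of ideal price. If $\varphi$ is satisfiable, pricing by rank charges nearly the ideal price in each. Otherwise, a price low enough to attract the buyer in one scenario leaks into all later ones. The platform is then effectively reduced to one price. This loses a factor $n$ across types and a factor $\lambda(\kappa)$ across waiting times. Appendix B.2 gives the proof.

## 5 Removing the Discovery Cost

When $c=0$, every buyer can watch the whole trajectory and take a metric of greatest surplus. This is the behavior modeled by the MILP in [1, Theorem 4.2]. Posting $x=v^\theta$ collects $W_\theta$ from type $\theta$, so the best of these $n$ curves has ratio $n$. Waiting no longer separates the types, but the ladder still shows that this ratio has the right order.

**Theorem 5.1.** *Let $c=0$. Unless P = NP, the following hold even for a constant horizon.*

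*(a) For each fixed $n\ge5$, no polynomial-time algorithm has ratio $n/4$ on markets with $n$ types and unrestricted valuations.*

*(b) For each $\epsilon>0$, no polynomial-time algorithm has ratio $5/4-\epsilon$ on markets with two types whose valuations are nondecreasing in the metric.*

For part (a), we create a class of models for every group containing about half of the types. Each class must be sold to different members of its group on different trajectories, and the ladder makes this hard to arrange. The proofs are in Appendix C.

## 6 Conclusion

For a fixed number of types and a fixed positive bound on the cost share, proportional curves attain the approximation threshold $n\lambda(\kappa)$, unless P = NP. This is a worst-case statement and does not conflict with the MILP's performance on small instances. Our hard markets have many metrics, time-dependent transitions and a very large constant horizon, and their best curves need not be monotone. Better guarantees must rely on further assumptions, and these features are natural ones to restrict. The exact threshold at $c=0$ remains open for $n\ge2$.

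## A Details on the Ladder

A *Label Cover* instance consists of a biregular bipartite graph $(U_1,U_2,E)$, label sets $[s_1]$ and $[s_2]$ for its two sides, and a map $\psi_e:[s_1]\to[s_2]$ for each edge. A labeling satisfies $e=(u_1,u_2)$ if $\psi_e$ sends the label of $u_1$ to that of $u_2$. We use the following standard result.

**Theorem A.1** ([14, 15, 16]). *For every $\gamma>0$ there is a polynomial-time reduction from 3SAT to Label Cover, with degrees and label sets bounded in terms of $\gamma$ alone, such that a satisfiable formula gives an instance in which some labeling satisfies every edge, and an unsatisfiable formula gives one in which every labeling satisfies at most a $\gamma$ fraction of the edges.*

### A.1 One step of the ladder

A *family* on a set $\Omega$ is a collection of pairwise disjoint nonempty subsets, called *cells*. The cells need not cover $\Omega$. For $X\subseteq\Omega$, let $h(\mathcal F,X)$ be the fraction of cells of $\mathcal F$ that meet $X$.

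**Lemma A.2.** *Fix $\delta\in(0,1)$, $K\ge1$, and any integer $s$ that is sufficiently large in terms of $\delta$ and $K$. A formula $\varphi$ can be mapped in polynomial time to a set $\Omega$ and families $\mathcal B,\mathcal R_1,\mathcal R_2$, with cell sizes bounded independently of $\varphi$, such that:*

*(i) if $\varphi$ is satisfiable, some $X$ has $h(\mathcal B,X)=1$ and $h(\mathcal R_r,X)\le1/s$ for $r=1,2$;*

*(ii) otherwise, every $X$ with $h(\mathcal B,X)\ge\delta$ has $h(\mathcal R_1,X)+h(\mathcal R_2,X)\ge K/s$.*

*Proof.* Apply Theorem A.1 with $\gamma<\delta^3/(8K^2)$, and let $s\ge s_1,s_2$. Let $\Omega$ be the disjoint union of $E\times[s_1]$ and $(U_1\cup U_2)\times[s]$. The cells of $\mathcal B$ are $B_e=\{e\}\times[s_1]$ for $e\in E$. The cells of $\mathcal R_r$ are indexed by $u\in U_r$ and $b\in[s]$:

$$R_{u,b}=\{(u,b)\}\cup\begin{cases}\{(e,b')\in E\times[s_1]:u\in e,\ b'=b\},&u\in U_1,\\ \{(e,b')\in E\times[s_1]:u\in e,\ \psi_e(b')=b\},&u\in U_2.\end{cases}$$

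Within each family the cells are disjoint, nonempty and of bounded size.

(i) Given a labeling $f$ that satisfies every edge, take $X=\{(e,f(u_1)):e=(u_1,u_2)\in E\}$. It meets every $B_e$, and it meets $R_{u,b}$ only if $b=f(u)$.

(ii) Suppose $X$ violates the claim, and put $L(u)=\{b:R_{u,b}\cap X\neq\emptyset\}$. By biregularity, a uniformly random edge $(u_1,u_2)$ satisfies

$$\mathbb E\big[|L(u_1)|+|L(u_2)|\big]=s\big(h(\mathcal R_1,X)+h(\mathcal R_2,X)\big)<K .$$

By Markov's inequality, at most a $\delta/2$ fraction of edges have a list longer than $2K/\delta$. So for at least a $\delta/2$ fraction of edges $e$, both lists have size at most $2K/\delta$ and some $(e,b)$ lies in $X$. For such an edge, $b\in L(u_1)$ and $\psi_e(b)\in L(u_2)$.

Label each $u\in U_r$ independently and uniformly from $L(u)\cap[s_r]$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $(\delta/2)(\delta/2K)^2>\gamma$, a contradiction. ∎

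### A.2 Proof of Lemma 4.3

**Parameters.** We apply Lemma A.2 to $\varphi$ a total of $m$ times, choosing each set of parameters after the previous one. Put $N_0=1$. For $k=1,\dots,m$, let

$$\delta_k=\frac{\eta}{2^kN_{k-1}},\qquad K_k=\frac{2^k\ln(1/\eta)}{\eta\,\delta_k}.$$

Choose $s^{(k)}$ large enough for Lemma A.2 with these parameters, and such that $N_k=\eta s^{(k)}/2^k$ is a positive integer. Denote the output by $(\Omega^k,\mathcal B^k,\mathcal R^k_1,\mathcal R^k_2)$. None of the parameters depends on $\varphi$.

**The random sets.** Let $\Omega=\Omega^1\times\dots\times\Omega^m$, which has polynomial size. For $0\le k\le m$ and $\sigma\in\{1,2\}^k$, define

$$\mathcal F_\sigma=\mathcal R^1_{\sigma_1}\times\dots\times\mathcal R^k_{\sigma_k}\times\mathcal B^{k+1}\times\dots\times\mathcal B^m .$$

Its cells are the products of one cell from each factor. They are disjoint and nonempty, and their sizes are at most a constant $d$.

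To form $S_k$, draw $N_k$ uniformly random cells from $\mathcal F_\sigma$ for each $\sigma\in\{1,2\}^k$, all independently. Let $S_k$ be the union of these $2^kN_k$ cells.

**The chains.** Because the cells of $\mathcal F_\sigma$ are disjoint, there is a permutation of $\Omega$ that has each cell as a cycle. A block of $d$ periods can therefore visit exactly one random cell. In its first period the chain jumps, whatever its state, to a fixed representative of a uniformly random cell. In the other $d-1$ periods it applies the permutation.

The chain $\mathcal M_k$ runs one block for each of its $2^kN_k$ draws. It then stays in place until period $\ell=d\max_k2^kN_k$. Its visited set is distributed as $S_k$, and its transition matrices are computable in polynomial time.

**Property (i).** Let $X^j\subseteq\Omega^j$ be given by Lemma A.2(i). Define $\mathrm{rank}(\omega)$ as the largest $j$ with $\omega_j\notin X^j$, or $0$ if there is none.

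In each cell drawn for $S_k$, every factor $j>k$ is a cell of $\mathcal B^j$ and so meets $X^j$. Hence the cell contains a point of rank at most $k$. For $k\ge1$, a point of rank below $k$ has $\omega_k\in X^k$. The $k$-th factor of a drawn cell meets $X^k$ with probability at most $1/s^{(k)}$. So $S_k$ contains such a point with probability at most $2^kN_k/s^{(k)}=\eta$.

**Property (ii).** Since $1-\eta\ge\eta$, it suffices to treat consecutive indices. Suppose $S_{k-1}$ meets $X$ with probability at least $\eta$. By the union bound, some $\sigma\in\{1,2\}^{k-1}$ has

$$h(\mathcal F_\sigma,X)\ge\frac{\eta}{2^{k-1}N_{k-1}}=2\delta_k .$$

The families $\mathcal F_\sigma$, $\mathcal F_{\sigma1}$ and $\mathcal F_{\sigma2}$ differ only in factor $k$. Draw independent uniform cells $C_j$ from their common factors $j\ne k$, and put

$$X'=\{\omega_k:\ \omega\in X,\ \omega_j\in C_j\text{ for all }j\neq k\}.$$

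A product $C_1\times\dots\times C_m$ meets $X$ exactly when $C_k$ meets $X'$. Thus $\mathbb E\,h(\mathcal B^k,X')\ge2\delta_k$, and so $h(\mathcal B^k,X')\ge\delta_k$ with probability at least $\delta_k$. Applying Lemma A.2(ii) on this event gives

$$h(\mathcal F_{\sigma1},X)+h(\mathcal F_{\sigma2},X)=\mathbb E\big[h(\mathcal R^k_1,X')+h(\mathcal R^k_2,X')\big]\ge\frac{\delta_kK_k}{s^{(k)}} .$$

The set $S_k$ includes $N_k$ independent cells from each of these two families. It therefore misses $X$ with probability at most $\exp(-N_k\delta_kK_k/s^{(k)})=\eta$. ∎

## B Omitted Proofs from Section 4

Throughout this appendix, $\lambda=\lambda(\kappa)$.

### B.1 Proof of Proposition 4.1

Fix a type $\theta$, and let $\pi_\theta$ be the efficient policy from Definition 3.1. Under the curve $\alpha v^\theta$ her optimal utility is

$$U(\alpha)=\max_\pi\big((1-\alpha)G_\theta(\pi)-C(\pi)\big).$$

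Let $g(\alpha)$ be the value of $G_\theta$ at her best response, so that she pays $\alpha g(\alpha)$ in expectation.

If $\pi$ and $\pi'$ are optimal at $\alpha<\alpha'$ respectively, adding their optimality inequalities gives $G_\theta(\pi)\ge G_\theta(\pi')$. Thus $g$ is nonincreasing, and $g(\alpha)\le G_\theta(\pi_\theta)$ for $\alpha>0$. The function $U$ is a maximum of finitely many affine functions, and its slope is $-g(\alpha)$ at all but finitely many points. Since $U(0)=W_\theta$ and $U(1)=0$, we have $W_\theta=\int_0^1g(\alpha)\,d\alpha$.

Choose rationals $a\in(0,1-\kappa)$ and $\eta>0$. Let $R_\theta$ be the largest value of $\alpha g(\alpha)$ over the grid points $a(1+\eta)^j\le1$, $j\ge0$. Rounding $\alpha\in[a,1]$ down to the grid shows that $g(\alpha)\le(1+\eta)R_\theta/\alpha$. Hence

$$W_\theta\le a\,G_\theta(\pi_\theta)+(1+\eta)R_\theta\ln(1/a).$$

The algorithm returns the best curve $x$ over all types and grid points. Payments are nonnegative, so $\sum_\theta\mu_\theta R_\theta\le n\,\mathrm{Rev}(x)$. The cost share gives $\sum_\theta\mu_\theta G_\theta(\pi_\theta)\le W/(1-\kappa)$. Averaging over types and rearranging,

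$$W\le\frac{(1+\eta)\ln(1/a)}{1-a/(1-\kappa)}\cdot n\,\mathrm{Rev}(x).$$

As $\eta\to0$ and $a\to e^{1-\lambda}=(1-\kappa)/\lambda$, the fraction tends to $(\lambda-1)/(1-1/\lambda)=\lambda$. ∎

### B.2 Proof of Theorem 4.2

**A distribution of ideal prices.** Choose a rational $a<1$ with

$$e^{1-\lambda}<a\le(1-\kappa)\Big(\frac1\lambda+\frac\epsilon2\Big).$$

Let $\xi\in[a,1]$ satisfy $\Pr[\xi\ge z]=a/z$ for $z\in[a,1]$. Its mean is $a(1+\ln(1/a))$. This expression is strictly increasing in $a$ and equals $1-\kappa$ at $e^{1-\lambda}$, so $\mathbb E\xi>1-\kappa$.

Take an integer $D$ with $1/D<a<1-1/D$ and $\mathbb E\xi-1/D>1-\kappa$. Let $\alpha$ be the largest multiple of $1/D$ strictly below $\xi$. It takes values $\alpha_1<\dots<\alpha_J$ in $[1/D,1-1/D]$ with positive rational probabilities $p_1,\dots,p_J$, and $J\ge2$. Moreover,

$$\bar\alpha:=\mathbb E\alpha>1-\kappa,\qquad \alpha_j\Pr[\alpha\ge\alpha_j]\le a\quad\text{for all }j. \tag{2}$$

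Let $\Lambda>2D$ be a multiple of $D$, large enough that $\eta=1/\Lambda$ satisfies

$$1-\bar\alpha+2\eta<\kappa,\qquad 12\eta\le\epsilon(1-\kappa). \tag{3}$$

**The market.** A *scenario* is a pair $(i,j)\in[n]\times[J]$, and $i$ is its *tier*. Number the scenarios $k=0,\dots,m$ in lexicographic order, where $m=nJ-1$. Apply Lemma 4.3 with $m$ and $\eta$ to obtain $\Omega$, $\ell$ and the chains $\mathcal M_k$.

The set $Q$ consists of $\Omega$, a waiting state $w_k$ for each scenario, and an absorbing state $\bot$. Set $c=1$. Type $i$ values every metric in $\Omega$ at $V_i=\ell\Lambda^i$, and all other metrics at zero.

For $k=(i,j)$ put $t_k=(1-\alpha_j)V_i$. With $V_0=\ell$, we have

$$2V_{i-1}<V_i/D\le t_k<V_i,\qquad \ell\le\eta V_i . \tag{4}$$

The numbers $t_k$ are therefore distinct multiples of $\ell$. The *window* of scenario $k$ consists of the $\ell$ periods ending with period $t_k+1$. These windows are disjoint, start after period 1, and end by period $T=V_n$. Reaching window $k$ costs $t_k-\ell+1$, and finishing it costs $t_k$.

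Let $\beta$ be the probability vector with $\beta_i\propto\Lambda^i$. For $k=(i,j)$, the chain starts at $w_k$ with probability $\beta_ip_j$. It stays there until window $k$, runs $\mathcal M_k$ during the window, and then moves to $\bot$. This is a Markov chain on $Q$, because whenever the state is in $\Omega$ the period determines the scenario.

Finally, choose the prior so that $\mu_i\beta_iV_i$ has the same value $Z$ for all $i$. All numbers introduced here, including $T$ and $Z$, are independent of $\varphi$. We will use

$$\sum_{i'<i}\beta_{i'}\le2\eta\beta_i. \tag{5}$$

The first metric reveals the scenario. A best response is thus optimal in each scenario separately, and has nonnegative expected utility in each.

**Welfare and cost share.** By (4), reaching a window of a tier above $i$ costs more than $2V_i-\ell>V_i$. So type $i$ leaves such scenarios at once, under every curve. In all other scenarios her efficient policy $\pi_i$ stops at the first metric in $\Omega$. In scenario $(i,j)$ this yields welfare $\alpha_jV_i+\ell-1$. By (4) and (5),

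$$\mu_iG_i(\pi_i)\ge Z,\qquad\mu_iC(\pi_i)\le(1-\bar\alpha+2\eta)Z,$$

and

$$n\bar\alpha Z\le W\le n(\bar\alpha+3\eta)Z. \tag{6}$$

By (3), the cost share is strictly below $\kappa$.

**Satisfiable formulas.** Price each $\omega\in\Omega$ of rank $k=(i,j)$ at $\alpha_jV_i-1$, and all other metrics at zero. The prices on $\Omega$ are positive and increase with the rank, because $\alpha_1V_i\ge V_i/D>2V_{i-1}$.

Consider type $i$ in scenario $k=(i,j)$. The set $S_k$ always contains a metric priced at most $\alpha_jV_i-1$. From any history she can finish the window for at most $t_k$ and buy this metric, gaining at least $1$. Stopping without a purchase from $\Omega$ gains nothing. So she buys from $S_k$ almost surely.

With probability at least $1-\eta$, every member of $S_k$ costs at least $\alpha_jV_i-1\ge(\alpha_j-\eta)V_i$. Hence

$$\mathrm{OPT}\ge n(1-\eta)(\bar\alpha-\eta)Z\ge n(\bar\alpha-2\eta)Z .$$

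By (2), (3) and (6), this is at least $(1-\epsilon)W$.

**Unsatisfiable formulas.** Fix any curve $x$, and let $Y_k=\min_{\omega\in S_k}x(\omega)$. We first show that the expected payment of type $i$ in scenario $k$ is at most

$$\mathbb E[\min(Y_k,V_i)]+\ell. \tag{7}$$

She pays only for metrics in $\Omega$, and never pays more than $V_i$. Modify her policy as follows: whenever it would buy from $\Omega$, finish the window first, if necessary, and buy the cheapest member of $S_k$. The value received is unchanged, the fees rise by at most $\ell$, and the new payment is at most $\min(Y_k,V_i)$. Since her original policy was optimal, (7) follows.

Type $i$ pays nothing in tiers above $i$. By (5), she contributes at most $2\eta Z$ to the revenue in tiers below $i$. It remains to bound what each type pays in her own tier.

Call $(i,j)$ *active* if type $i$ reaches the window in that scenario. This is not random, since nothing is revealed during the wait. Type $i$ pays nothing in an inactive scenario $(i,j)$. If there is an active scenario, let $k=(i,j)$ be the first one. Nonnegative utility in this scenario implies

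$$\mathbb E[(V_i-Y_k)^+]\ge t_k-\ell\ge(1-\alpha_j-\eta)V_i. \tag{8}$$

It also implies that her expected payment there is at most $V_i-(t_k-\ell)\le(\alpha_j+\eta)V_i$.

Put $y=(\alpha_j+2\eta)V_i$. Then $y<V_i$, since $2\eta<1/D$. We must have $\Pr[Y_k\le y]\ge\eta$, for otherwise

$$\mathbb E[(V_i-Y_k)^+]<\eta V_i+(V_i-y)=(1-\alpha_j-\eta)V_i,$$

contradicting (8).

Apply Lemma 4.3(ii) to $X=\{\omega\in\Omega:x(\omega)\le y\}$. Every later scenario $k'=(i',j')$ has $\Pr[Y_{k'}\le y]\ge1-\eta$. By (7), type $i'$ pays at most $y+2\eta V_{i'}$ there in expectation. If $i'=i$, this bound is $(\alpha_j+4\eta)V_i$. If $i'>i$, it is at most $3\eta V_{i'}$, since $y<V_i\le\eta V_{i'}$.

In their own tiers, then, the types below $i$ contribute nothing, and each type above $i$ contributes at most $3\eta Z$. By (2), type $i$ contributes at most

$$(\alpha_j+4\eta)\Pr[\alpha\ge\alpha_j]\,Z\le(a+4\eta)Z .$$

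Adding the contributions from lower tiers gives $\mathrm{Rev}(x)\le(a+6n\eta)Z$, whether or not an active scenario exists. By (2), (3), (6) and the choice of $a$,

$$\frac{\mathrm{OPT}}W\le\frac{a}{n(1-\kappa)}+\frac{6\eta}{1-\kappa}\le\frac1{n\lambda}+\epsilon. \qquad∎$$

### B.3 Linear valuations

Identify the metrics with distinct rationals in $[0,1]$. Place those in $\Omega$ within $\zeta/V_n$ of $1$, and the others within $\zeta/V_n$ of $0$. Setting $v^i(q)=V_iq$ changes each value, and hence $W$, by at most $\zeta$.

In the original market, on every trajectory, the efficient stopping period gives at least $1$ more welfare than any other period. So the efficient stopping times are unchanged when $\zeta<1/2$, and the cost share stays below $\kappa$ for small $\zeta$.

To compare revenues we use the discounting argument usually attributed to Nisan (see [17]). Let $\pi$ be a type's best response to $x$ in either market, and let $\pi'$ be her best response to $(1-\sqrt\zeta)x$ in the other. Write $P$ and $P'$ for the expected payments of these policies, both measured at prices $x$. Adding the two optimality inequalities gives $\sqrt\zeta\,(P-P')\le2\zeta$. The discounted curve therefore earns at least $(1-\sqrt\zeta)(\mathrm{Rev}(x)-2\sqrt\zeta)$.

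The two optimal revenues thus differ by at most $(V_n+2)\sqrt\zeta$. Since $V_n$ and the lower bound on $W$ in (6) do not depend on $\varphi$, it suffices to apply Theorem 4.2 with $\epsilon/2$ and take $\zeta$ to be a small constant. ∎

## C Omitted Proofs from Section 5

Here $c=0$. Almost surely, each buyer obtains the greatest surplus available on the whole trajectory, including the option of buying nothing. In both constructions $\Lambda$ is a large integer constant and $\eta=1/\Lambda$.

### C.1 Proof of Theorem 5.1(a)

**The market.** Let $r=\lfloor n/2\rfloor$, $V_i=\Lambda^i$ and $\mu_i=Z/V_i$, where $Z$ normalizes the prior. Apply Lemma 4.3 with $m=n-1$. For each $H\subseteq[n]$ of size $r+1$, make a separate copy $\Omega_H$ of $\Omega$. Type $i$ values the metrics in $\Omega_H$ at $V_i$ if $i\in H$, and at zero otherwise.

A scenario is a uniformly random set $A\subseteq[n]$ of size $r$. For each $i\notin A$ in turn, it runs $\mathcal M_{i-1}$ on the copy $\Omega_{A\cup\{i\}}$. As before, each scenario has its own worthless waiting state and its own window, now of length $(n-r)\ell$, and ends in a worthless absorbing state. This gives a Markov chain with constant horizon.

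In scenario $A$, a type $i\notin A$ values just one of the copies shown, namely $\Omega_{A\cup\{i\}}$. A type in $A$ values all of them equally.

**Satisfiable formulas.** In every copy, price rank $i-1$ at $V_i$. Each type $i\notin A$ pays $V_i$ with probability at least $1-\eta$. Thus $\mathrm{OPT}\ge(1-\eta)(n-r)Z$.

**Unsatisfiable formulas.** Fix a curve. On any trajectory, the types in $A$ face the same cheapest price $Y$ among the copies shown. Together they contribute at most

$$\sum_{i:V_i\ge Y}\mu_iY\le Z(1+\eta+\eta^2+\cdots)\le(1+2\eta)Z .$$

For the other types, group the pairs $(A,i)$ with $i\notin A$ according to $H=A\cup\{i\}$. Fix $H$. For $i\in H$, let $Y_i$ be the cheapest price that $\mathcal M_{i-1}$ finds in $\Omega_H$. In scenario $H\setminus\{i\}$, type $i$ pays at most $Y_i\mathbf 1[Y_i\le V_i]$.

Let $i^*$ be the least $i\in H$ with $\Pr[Y_i\le V_i]\ge\eta$, or $\infty$ if there is none. We bound $\mu_i$ times the expected payment of type $i$.

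- For $i<i^*$, it is at most $\eta Z$.
- For $i=i^*$, it is at most $Z$.
- For $i>i^*$, Lemma 4.3(ii) gives $Y_i\le V_{i^*}\le\eta V_i$ with probability at least $1-\eta$, so it is at most $2\eta Z$.

The sum over $i\in H$ is at most $(1+2n\eta)Z$. There are $\binom n{r+1}$ sets $H$, and each scenario has probability $1/\binom nr$. Hence

$$\mathrm{OPT}\le(1+2n\eta)Z\Big(1+\frac{n-r}{r+1}\Big)=(1+2n\eta)Z\,\frac{n+1}{r+1}.$$

As $\eta\to0$, the ratio of the two bounds tends to $(n-r)(r+1)/(n+1)$, which is strictly larger than $n/4$. ∎

### C.2 Proof of Theorem 5.1(b)

**The market.** Apply Lemma 4.3 with $m=1$. The metrics, in increasing order, are a worthless state $\bot$, a basic metric $e$, and the members of $\Omega$. The low type values $e$ and all of $\Omega$ at $1$. The high type has probability $\eta/2$, and values $e$ at $1$ and all of $\Omega$ at $\Lambda$.

There are two equally likely scenarios, each lasting $2\ell$ periods. Scenario 0 runs $\mathcal M_0$ and then stays at $\bot$. Scenario 1 stays at $e$ for $\ell$ periods and then runs $\mathcal M_1$. The two ladder chains occupy different periods, so the process is Markov.

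**Satisfiable formulas.** Price $e$ and rank 0 at $1$, and rank 1 at $\Lambda$. Every buyer pays at least $1$. In scenario 1, the high type pays $\Lambda$ with probability at least $1-\eta$. Thus

$$\mathrm{OPT}\ge1+\frac\eta4(1-\eta)(\Lambda-1)=1+\frac{(1-\eta)^2}4 .$$

**Unsatisfiable formulas.** Fix $x$. Let $X=\{\omega\in\Omega:x(\omega)\le1\}$ and $f_k=\Pr[S_k\cap X\ne\emptyset]$. Lemma 4.3(ii) implies $f_0-f_1\le\eta$.

On a trajectory that meets $X$, nobody pays more than $1$. On a trajectory that misses $X$, the high type contributes at most $(\eta/2)\Lambda=1/2$, while the low type contributes nothing in scenario 0 and at most $1$ in scenario 1. Therefore

$$\mathrm{Rev}(x)\le\frac12\Big(f_0+\frac{1-f_0}2\Big)+\frac12\Big(f_1+\frac{3(1-f_1)}2\Big)=1+\frac{f_0-f_1}4\le1+\frac\eta4 .$$

As $\eta\to0$, the ratio of the two bounds tends to $5/4$. ∎
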